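\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ee}{\mathbb E}
\newcommand{\pp}{\mathbb P}
\newcommand{\qq}{\mathbb Q}
\newcommand{\rr}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\VV}{\mathbb V}
\newcommand{\OO}{\mathcal O}
\newcommand{\Ent}{\mathbf H}
\newcommand{\TT}{\mathbf T}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\title{Talagrand-type inequalities for invariant measures of dissipative reaction-diffusion equations with additive L\'evy noises and bounded jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

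\begin{abstract}
We consider globally dissipative reaction-diffusion equations driven by an additive L\'evy noise with bounded jumps. We prove that the invariant measure satisfies a Talagrand-type transportation inequality, with a cost that is quadratic near zero and of order $r\log r$ at infinity. It therefore satisfies the Poincar\'e inequality with the usual gradient and has dimension-free concentration. The L\'evy measure may be singular or atomic, and no Gaussian part is needed. The reaction term may be Lipschitz or of polynomial growth; when it is nonzero, we assume some spatial regularity of the noise. The proofs move the jumps in time.
\end{abstract}

\noindent{\bf Keywords}\quad Invariant measure; L\'evy noise; Talagrand inequality; Poincar\'e inequality

\noindent{\bf MR Subject Classification}\quad 60E15, 60H15, 60G51

\section{Introduction}

Let $(\HH,\|\cdot\|)$ be a separable Hilbert space, and let $\alpha:[0,\infty)\to[0,\infty)$ be convex with $\alpha(0)=0$. For probability measures $\mu,\nu$ on $\HH$, put
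$$\mathcal T_\alpha(\nu,\mu)=\inf\ee\,\alpha(\|\xi-\xi'\|),$$
where $(\xi,\xi')$ runs over the couplings of $\nu$ and $\mu$. For $\alpha(r)=r^p$ this is the $p$-th power of the Wasserstein distance $W_p$. The relative entropy $\Ent(\nu|\mu)$ equals $\int\log\frac{d\nu}{d\mu}\,d\nu$ if $\nu\ll\mu$, and $+\infty$ otherwise.

There are two ways to compare transport with entropy. The \emph{$\alpha$-$W_1H$ inequality} for $\mu$ states that $\alpha(W_1(\nu,\mu))\le\Ent(\nu|\mu)$ for all $\nu$. The \emph{Talagrand-type inequality} $\TT(\alpha)$ states that
\begin{equation}\label{T}
\mathcal T_\alpha(\nu,\mu)\le\Ent(\nu|\mu)\qquad\text{for all }\nu .
\end{equation}
For quadratic $\alpha$, \eqref{T} is Talagrand's inequality $W_2H$ \cite{Tal}. By Jensen's inequality, $\TT(\alpha)$ implies $\alpha$-$W_1H$. The latter is essentially a condition on the tails of $\mu$. The former passes to product measures with the same constants, and it excludes bottlenecks in $\mu$. To state this precisely, let $C_P(\mu)$ be the best constant in the Poincar\'e inequality
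\begin{equation}\label{P}
\Var_\mu(\phi)\le C_P(\mu)\int\|\nabla\phi\|^2d\mu ,
\end{equation}
where $\phi$ is a smooth cylindrical function, bounded together with its derivatives.

\begin{theorem}[\cite{BG,BGL,GL}]\label{known}
Suppose that $\alpha(r)/r^2$ is non-increasing and tends to $1/(2C)\in(0,\infty)$ as $r\to0$. Then $\mu$ satisfies $\TT(\alpha)$ if and only if
\begin{equation}\label{dual}
\mu(e^\psi)\le e^{\mu(\phi)}\quad\text{for all }\phi,\psi\in C_b(\HH)\text{ with }\psi(x)\le\phi(y)+\alpha(\|x-y\|),\ x,y\in\HH .
\end{equation}
In that case $C_P(\mu)\le C$. Moreover, for every $n\ge1$ and every $F:\HH^n\to\rr$ which is $1$-Lipschitz for the Hilbert norm of $\HH^n$,
\begin{equation}\label{conc}
\mu^{\otimes n}\big(F>\mu^{\otimes n}(F)+r\big)\le e^{-\alpha(r)},\qquad r>0 .
\end{equation}
\end{theorem}

Conversely, concentration that is uniform in $n$ forces a Poincar\'e inequality \cite{GRS}. Note that \eqref{dual} is preserved under weak convergence of $\mu$.

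For dissipative equations with Gaussian noise, the invariant measure satisfies $W_2H$. See \cite{DGW} for stochastic differential equations (SDEs), \cite{DDG,WZ} for stochastic partial differential equations (SPDEs) with additive noise, and \cite{SZ} for multiplicative space-time white noise.

For equations with jumps, the results available are of the type $\alpha$-$W_1H$. They are due to Wu \cite{Wu10} and Ma \cite{Ma} for dissipative SDEs, to Majka \cite{Maj} for SDEs dissipative at infinity, and to Ma and Wang \cite{MW} for reaction-diffusion equations. There is a reason for this restriction. A Poisson law has disconnected support, so it violates \eqref{P}, and so may the law of the solution at every finite time. Thus \eqref{T} cannot be obtained for the invariant measure by letting $t\to\infty$ in the same inequality for the transition probabilities.

The closest positive result known to us is that of Monmarch\'e \cite{Mon}. He proves \eqref{P} for some piecewise deterministic processes with finite jump rate, mostly in dimension one, by composing Poincar\'e inequalities for the waiting time and for the jump kernel. For point processes, Gozlan, Herry and Peccati \cite{GHP} obtain a Talagrand-type inequality when the sampling measure satisfies one. For infinitely divisible vectors, the deviation bounds of Houdr\'e \cite{Hou} for Lipschitz functions involve the trace of the covariance. Dimension-free bounds for norms of vectors with independent coordinates are given in \cite{HMR}.

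Our aim is to prove \eqref{T} for the invariant measure of a globally dissipative equation
$$dX_t=\Delta X_t\,dt+f(X_t)\,dt+dL_t ,$$
where $L$ is a L\'evy process with bounded jumps. We assume neither a density for the L\'evy measure nor any non-degeneracy. The cost $\alpha(r)$ is of order $r\log(1+r)$, as in the $\alpha$-$W_1H$ inequality of \cite{MW} for bounded jumps. We obtain the following results.
\begin{itemize}
\item If $f=0$, the constants depend only on the largest jump size $R$ and on the largest eigenvalue $\Sigma^2$ of the covariance of $\mu$. In particular $\Sigma\le\sqrt{C_P(\mu)}\le\Sigma+\sqrt{3/2}\,R$.
\item If $f$ is Lipschitz, and the jumps are bounded and square integrable in the domain of $\Delta$, the constants are explicit. For homogeneous shot noise and $\sup f'<0$, they do not depend on the spatial domain.
\item If $f\in C^1(\rr)$ has a derivative of polynomial growth, for example $f(u)=-u^3+C_1u$ with $C_1$ below the first eigenvalue of $-\Delta$, then \eqref{T} holds on any bounded smooth domain of $\rr^d$. Here the noise is assumed to live, with bounded jumps, in a Sobolev space of order greater than $d/2$.
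\end{itemize}
Remark \ref{sharp} shows that \eqref{P} can fail under the hypotheses of \cite{MW} if the jumps are unbounded or depend on the state.

The idea is that a stationary solution has an infinite past. A jump can be removed continuously by sending it to time $-\infty$, and since the noise is additive, it passes the other jumps without any discontinuity. Hardy's inequality on the half-line measures the cost of this motion. Differentiation in the jump times goes back to Carlen and Pardoux \cite{CP}.

Section 2 treats Lipschitz reaction terms by an explicit coupling. In Section 3, for non-Lipschitz reaction terms, we first prove the Poincar\'e inequality by localization and then upgrade it to \eqref{T}.

\section{Talagrand-type inequalities for SPDE with L\'evy noise and Lipschitz reaction term}

\subsection{The equation and its stationary solution}

Let $A$ be a self-adjoint operator on $\HH$ with $A\le-\lambda_1<0$. The main example is the Dirichlet Laplacian $\Delta$ on $\HH=L^2(\OO)$, where $\OO\subset\rr^d$ is bounded and open and $\lambda_1$ is the first eigenvalue of $-\Delta$. Let $\beta$ be a cylindrical Brownian motion, and $\widetilde N$ an independent compensated Poisson random measure on $\rr_+\times\HH$ with intensity $dt\,\vartheta(dg)$. We study
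\begin{equation}\label{SPDE}
dX_t=AX_t\,dt+f(X_t)\,dt+dL_t,\qquad L_t=\sigma\beta_t+\int_0^t\!\!\int_\HH g\,\widetilde N(ds,dg),
\end{equation}
under the following conditions.
\begin{itemize}
\item[(H1)] The operator $\sigma$ is Hilbert--Schmidt (possibly zero), the measure $\vartheta$ on $\HH\setminus\{0\}$ has bounded support, and $\int\|g\|^2\vartheta(dg)<\infty$.
\item[(H2)] The map $f:\HH\to\HH$ is Lipschitz with constant $C_f$, and for some $K>0$,
$$\langle A(x-y)+f(x)-f(y),x-y\rangle\le-K\|x-y\|^2,\qquad x,y\in D(A).$$
\end{itemize}
Then \eqref{SPDE} has a unique mild solution for each initial point, its second moments are bounded in time, and there is a unique invariant probability measure $\mu$; see \cite[Chapters 9 and 16]{PZ}. If $X'$ solves \eqref{SPDE} with the same noise and an extra force $b_t\,dt$, then (H2) gives the pathwise bound
\begin{equation}\label{contr}
\|X_t-X'_t\|\le e^{-Kt}\|X_0-X_0'\|+\int_0^te^{-K(t-r)}\|b_r\|\,dr .
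\end{equation}

Suppose that $\vartheta$ is finite, and extend the noise to negative times. A jump at time $-s$ is said to have \emph{age} $s$. The ages and values of the past jumps form a Poisson process $\eta=\sum_i\delta_{(s_i,g_i)}$ on
$$E=(0,\infty)\times\HH,\qquad\text{with intensity } m(ds,dg)=ds\,\vartheta(dg).$$
Let $w_s=\sigma(\beta_0-\beta_{-s})$, and let $X^T(w,\eta)$ be the value at time $0$ of the solution started from $0$ at time $-T$. By \eqref{contr}, adding a point $(s,g)$ to $\eta$ changes $X^T$ by at most $e^{-Ks}\|g\|$.

For $\eta=0$, the solutions started at integer times $-T\to-\infty$ converge at every fixed time for almost every $w$, by \eqref{contr} and the moment bound. Hence $X(w,\eta)=\lim_TX^T(w,\eta)$ exists for these $w$ and every $\eta$ with $\sum_ie^{-Ks_i}\|g_i\|<\infty$. It has law $\mu$, and
\begin{equation}\label{add}
\|X(w,\eta+\xi)-X(w,\eta)\|\le\int_Ee^{-Ks}\|g\|\,\xi(ds,dg)
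\end{equation}
for any two such configurations $\eta,\xi$.

\subsection{Talagrand-type inequalities with explicit constants}

Put $\ell(u)=u\log u-u+1$ and $\Psi_R(\lambda)=R^{-2}(e^{\lambda R}-1-\lambda R)$. For $a,R>0$, Bennett's function is
$$\alpha_{a,R}(r):=\sup_{\lambda\ge0}\{\lambda r-a\Psi_R(\lambda)\}=\frac a{R^2}\,\ell\Big(1+\frac{Rr}a\Big).$$
It is equivalent to $r^2/(2a)$ at zero and to $R^{-1}r\log r$ at infinity, and $\alpha_{a,R}(r)/r^2$ is decreasing.

\begin{theorem}\label{main1}
Assume {\rm(H1)--(H2)} and one of the following conditions, where $R>0$, $\Sigma<\infty$, and the conditions on $g$ hold $\vartheta$-almost everywhere.
\begin{itemize}
\item[(1)] $f=0$, $\|g\|\le R$, and $\Sigma^2=\sup_{\|e\|=1}\Var_\mu\langle e,\cdot\rangle$.
\item[(2)] $g\in D(A)$, the number $\hat g=(\|Ag\|+C_f\|g\|)/K$ is at most $R$, and
$$\Sigma^2=\frac1{2K}\Big(\|\sigma\|_{\rm op}^2+\int\hat g^2\,\vartheta(dg)\Big).$$
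\item[(3)] $\HH=L^2(\OO)$, $A=\Delta$, and $f$ acts pointwise through a Lipschitz function with $|f'|\le C_f$ and $f'\le\lambda_1-K$. Moreover $g\in D(\Delta)$, the function $\hat g=(|\Delta g|+C_f|g|)/K$ satisfies $\|\hat g\|\le R$, and
$$\Sigma^2=\frac1{2K}\Big(\|\sigma\|_{\rm op}^2+\sup_{\|e\|=1}\int\langle e,\hat g\rangle^2\,\vartheta(dg)\Big).$$
\end{itemize}
Then, for every $\kappa>0$ and every probability measure $\nu$ on $\HH$,
\begin{equation}\label{result1}
\mathcal T_{\alpha_{a,R}}(\nu,\mu)\le(1+\kappa)\,\Ent(\nu|\mu),\qquad a=\Sigma^2+\frac{3R^2}{2\kappa}.
\end{equation}
\end{theorem}

We now apply Theorem \ref{known}, optimizing in $\kappa$ for the Poincar\'e constant and taking $\kappa=1$ for concentration. The $W_2$-distance from $\mu$ to the empirical measure of $n$ points is an $n^{-1/2}$-Lipschitz function on $\HH^n$, so we obtain the following.

\begin{corollary}\label{cor}
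Under the assumptions of Theorem \ref{main1},
\begin{equation}\label{KLS}
\sqrt{C_P(\mu)}\le\Sigma+\sqrt{3/2}\,R ,
\end{equation}
and \eqref{conc} holds for all $n$ with $\alpha=\frac12\alpha_{a,R}$, $a=\Sigma^2+\frac32R^2$. In particular, the empirical measure $\hat\mu_n$ of $n$ independent samples of $\mu$ satisfies
$$\pp\big(W_2(\hat\mu_n,\mu)>\ee W_2(\hat\mu_n,\mu)+r\big)\le e^{-\alpha(\sqrt n\,r)},\qquad r>0 .$$
\end{corollary}

\begin{remark}
In case (1), linear functions show that $C_P(\mu)\ge\Sigma^2$. Taking $A=-I$ on $\rr^d$, we get \eqref{result1} and \eqref{KLS} for every self-decomposable law whose L\'evy measure is carried by the ball of radius $R$ (see \cite[Section 17]{Sato}).

To illustrate case (3), let $\sigma=0$, $f'\le-K$ and $\varphi\in C_c^2(\rr^d)$. Let the jumps be the translates $\varphi(\cdot-y)$ supported in $\OO$, with Lebesgue intensity in $y$. Young's convolution inequality gives $R=\|\hat\varphi\|_{L^2}$ and $\Sigma^2\le\|\hat\varphi\|_{L^1}^2/(2K)$ for every $\OO$. By contrast, the variance parameter in the $\alpha$-$W_1H$ inequality of \cite{MW} involves $\int\|g\|^2\vartheta(dg)$, which grows like the volume.
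\end{remark}

\begin{remark}\label{sharp}
The following examples mark the limits of the theorem. In all of them $\OO=(0,1)$, $f=0$, $\sigma=0$, and $e_k$ is the normalized eigenfunction of $-\Delta$ with eigenvalue $\lambda_k=k^2\pi^2$.

(a) \emph{Growth of the cost.} If $\vartheta\neq0$, some coordinate $Y$ of $\mu$ is infinitely divisible and not Gaussian. Then $\ee e^{c|Y|\log|Y|}=\infty$ for large $c$ \cite[Theorem 26.1]{Sato}. Since $\TT(\alpha)$ bounds the tails of $Y$ by $2e^{-\alpha(r)}$, it fails whenever $\alpha(r)/(r\log r)\to\infty$. In particular $W_2H$ fails.

(b) \emph{Finite times.} If $\vartheta=\delta_{e_1}$ and $X_0=0$, the event that there is no jump gives an isolated atom in the law of $X_t$, $t>0$. This law violates \eqref{P}.

(c) \emph{Unbounded jumps.} Let $\vartheta=\sum_ke^{-k^2}\delta_{ke_k}$, which has all exponential moments. Under $\mu$, the $k$-th coordinate is $k(\zeta-\gamma_k)$, where $\zeta=\sum_ie^{-s_i}$ and $(s_i)$ is a Poisson process of rate $\gamma_k=e^{-k^2}/\lambda_k$. We have $\pp(\zeta>1/4)\le4\gamma_k$ and $\pp(\zeta\ge1/2)\ge1-2^{-\gamma_k}$. Take a fixed smooth function of $\zeta$ which equals $0$ below $1/4$ and $1$ above $1/2$. Its variance is at least $c\gamma_k$, and its Dirichlet integral in \eqref{P} is at most $C\gamma_k/k^2$. Hence $C_P(\mu)=\infty$.

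(d) \emph{Jumps depending on the state.} Take two compensated Poisson processes, each of rate $3\lambda_1/8$, with jumps $(\pm1-\varphi(\langle X_{t-},e_1\rangle))e_1$. Here $\varphi$ is smooth, bounded, $1$-Lipschitz and equal to the identity on $[-1,1]$. The hypotheses of \cite{MW} hold. On $[-1,1]e_1$, the first coordinate is reset to $\pm1$ at total rate $3\lambda_1/4$ and decays at rate $\lambda_1/4$ in between. Its invariant density is therefore $\frac32y^2$ on $[-1,1]$. A function passing from $-1$ to $1$ on $[-\delta,\delta]$ has variance close to $1$ and Dirichlet integral $O(\delta)$. Again $C_P(\mu)=\infty$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main1}]
\emph{Step 1: reduction.} Discarding the jumps of norm at most $1/n$ does not increase $R$ or $\Sigma$. By It\^o's formula, it moves the invariant measure by at most $\big((2K)^{-1}\int_{\|g\|\le1/n}\|g\|^2\vartheta(dg)\big)^{1/2}$ in $W_2$. Since \eqref{dual} passes to weak limits, we may assume that $\vartheta$ is finite.

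Let $\pp$ be the law of $(w,\eta)$. For bounded $\psi$, the Gibbs variational principle gives
$$\log\mu(e^\psi)=\sup_{\qq}\big\{\ee_\qq\psi(X)-\Ent(\qq|\pp)\big\}.$$
It suffices to consider $\qq$ whose density is bounded above and away from zero, and depends on $\eta$ only through the points of age at most some $T$. Indeed, one can condition the optimal density and let $T\to\infty$. By \eqref{dual}, it is enough to couple $(w,\eta)\sim\qq$ with $(w',\eta')\sim\pp$ so that $X=X(w,\eta)$ and $X'=X(w',\eta')$ satisfy
\begin{equation}\label{goal}
\ee\,\alpha_{a,R}(\|X-X'\|)\le(1+\kappa)\Ent(\qq|\pp).
\end{equation}

\emph{Step 2: the coupling.} Talagrand's inequality on Wiener space \cite{FU} provides a coupling of the first marginals $\qq_1,\pp_1$ such that $w-w'=\int_0^\cdot\sigma u_s\,ds$ and $\frac12\ee\int_0^\infty\|u_s\|^2ds\le\Ent(\qq_1|\pp_1)$. Given $(w,w')$, apply Proposition \ref{coupling} below to the conditional law $\qq(d\eta|w)$; that construction is measurable in $w$. It produces $\eta=\sum_i\delta_{(s_i,g_i)}$, a Poisson process $\eta'=\sum_i\delta_{(s_i',g_i)}$ independent of $(w,w')$, and functions $\rho_t,\tau_t$. By the chain rule for entropy,
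$$\mathcal H:=\frac12\int_0^\infty\|u_s\|^2ds+\int_0^1\!\!\int_E\ell(\rho_t)\,dm\,dt\quad\text{satisfies}\quad\ee\mathcal H\le\Ent(\qq|\pp).$$
In Steps 3 and 4 we find random variables $M$ and $\Theta$ such that
\begin{equation}\label{split}
\|X-X'\|\le\|M\|+\Theta,\qquad\ee\|M\|^2\le3R^2\Ent(\qq|\pp),\qquad\lambda\Theta\le\mathcal H+\Sigma^2\Psi_R(\lambda)\ \ \forall\lambda\ge0 .
\end{equation}
Since $\lambda^2/2\le\Psi_R(\lambda)$, we have $\lambda\|M\|\le\frac{\kappa}{3R^2}\|M\|^2+\frac{3R^2}{2\kappa}\Psi_R(\lambda)$. Thus \eqref{split} yields $\alpha_{a,R}(\|X-X'\|)\le\mathcal H+\frac\kappa{3R^2}\|M\|^2$, and \eqref{goal} follows.

We shall use the inequality
\begin{equation}\label{young}
\lambda|y|\,|\rho-1|\le\ell(\rho)+y^2\Psi_R(\lambda),\qquad|y|\le R,\ \rho>0,\ \lambda\ge0 .
\end{equation}
It holds because $x(\rho-1)\le\ell(\rho)+e^x-1-x$, and $(e^x-1-x)/x^2$ is increasing on $\rr$.

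\emph{Step 3: case {\rm(1)}.} Put $k(s,g)=e^{sA}g$ and $q(s,s',g)=k(s,g)-k(s',g)$. For $z\ge0$,
\begin{equation}\label{spec}
|e^{-zs}-e^{-zs'}|\le\min\big\{e^{-z(s\wedge s')},\ e^{-1}|\log(s'/s)|\big\}.
\end{equation}
By the spectral theorem, $q$ satisfies condition \eqref{qbound} of Proposition \ref{coupling}. With $M$ and $I$ as in that proposition,
$$X-X'=M+I+\int_0^\infty e^{sA}\sigma u_s\,ds,\qquad I=\int_0^1\!\!\int_Ek\,(\rho_t-1)\,dm\,dt .$$
The formula for $I$ holds because $\tau_t(\cdot,g)$ maps $\rho_t(s,g)\,ds$ to $ds$. Let $\Theta=\|X-X'-M\|$. For a unit vector $e$, \eqref{young} gives
$$\lambda\langle e,X-X'-M\rangle\le\mathcal H+\Psi_R(\lambda)\Big(\int_0^\infty\|\sigma^*e^{sA}e\|^2ds+\int_E\langle e,k\rangle^2dm\Big).$$
The last bracket equals $\Var_\mu\langle e,\cdot\rangle\le\Sigma^2$. This proves \eqref{split}.

\emph{Step 4: cases {\rm(2)} and {\rm(3)}.} We write the proof for (3), with the positive semigroup $T_r=e^{r(\Delta+\lambda_1-K)}$, whose norm is $e^{-Kr}$. For (2), read $|x|$ as $\|x\|$, take $T_r=e^{-Kr}$ acting on $\rr$, and use \eqref{contr} instead of the comparison principle. Put
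$$k(s,g)=K\int_s^\infty T_r\hat g\,dr,\qquad q(s,s',g)=|k(s,g)-k(s',g)| .$$
Then $\|k\|\le R$ and $\|q(s,s',g)\|\le R|e^{-Ks}-e^{-Ks'}|$, so \eqref{qbound} holds by \eqref{spec}.

We first move a single jump $g$ from age $s$ to age $s'>s$. If $X_t$ is the solution before the move, then $X_t+g1_{[-s',-s)}(t)$ solves the equation after the move, with the extra force
$$-1_{[-s',-s)}(t)\big(\Delta g+f(X_t+g)-f(X_t)\big).$$
The modulus of this force is at most $K\hat g1_{[-s',-s)}(t)$. By the comparison principle, the move changes the value at time $0$ by at most $q(s,s',g)$ in modulus. We move the jumps one after another and pass to the limit by \eqref{add}. This gives
$$|X(w,\eta)-X(w,\eta')|\le\sum_iq(s_i,s_i',g_i)=M+I .$$

To bound $I$, fix $t,g$ and $r>0$. The ages $s$ for which $r$ lies between $s$ and $\tau_t(s,g)$ form an interval with endpoints $r$ and $\tau_t(\cdot,g)^{-1}(r)$. Its mass under $\rho_t\,ds$ is $|\tau_t(r,g)-r|\le\int_0^r|\rho_t-1|\,ds$. By Fubini's theorem,
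$$0\le I\le\bar I:=\int_0^1\!\!\int_Ek\,|\rho_t-1|\,dm\,dt .$$
Using \eqref{contr} to change $w$ into $w'$, we get $\|X-X'\|\le\|M\|+\Theta$ with
$$\Theta=\|\bar I\|+\|\sigma\|_{\rm op}\int_0^\infty e^{-Ks}\|u_s\|\,ds .$$
For a unit vector $e$ we have $\langle e,k(s,g)\rangle=\langle K\int_s^\infty T_re\,dr,\hat g\rangle$, and the first vector on the right has norm at most $e^{-Ks}$. Therefore
$$\int_E\langle e,k\rangle^2dm\le\frac1{2K}\sup_{\|e'\|=1}\int\langle e',\hat g\rangle^2\vartheta(dg).$$
Also $\lambda\|\sigma\|_{\rm op}\int e^{-Ks}\|u_s\|ds\le\frac12\int\|u_s\|^2ds+\frac{\lambda^2}{4K}\|\sigma\|_{\rm op}^2$. Together with \eqref{young}, these bounds prove \eqref{split}.
\end{proof}

It remains to construct the coupling. Let $\Pi$ be the law of the Poisson process on $E$ with intensity $m$, and put
$$\omega(s,s')=\min\big\{1,\tfrac12|\log(s'/s)|\big\}.$$

\begin{proposition}\label{coupling}
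Let $\vartheta$ be finite. Let $h$ be a probability density with respect to $\Pi$ which is bounded above and away from zero, and depends only on the points of age at most $T$. There are random configurations $\eta=\sum_i\delta_{(s_i,g_i)}$ of law $h\Pi$ and $\eta'=\sum_i\delta_{(s_i',g_i)}$ of law $\Pi$, and a random function $\rho_t(s,g)$ on $[0,1]\times E$, bounded above and away from zero, with the following properties.
\begin{itemize}
\item[(a)] $\ee\int_0^1\!\int_E\ell(\rho_t)\,dm\,dt=\Ent(h\Pi|\Pi)$.
\item[(b)] Put $\tau_t(s,g)=\int_0^s\rho_t(r,g)\,dr$. If $q$ is a measurable function with values in a separable Hilbert space and
\begin{equation}\label{qbound}
\|q(s,s',g)\|\le R\min\{\omega(s,s'),e^{-K(s\wedge s')}\},
\end{equation}
then $\sum_iq(s_i,s_i',g_i)=M+I$, where
$$I=\int_0^1\!\!\int_Eq(s,\tau_t(s,g),g)\,\rho_t(s,g)\,dm\,dt,\qquad\ee\|M\|^2\le3R^2\,\Ent(h\Pi|\Pi).$$
\end{itemize}
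\end{proposition}

\begin{proof}
We use the Poisson analogue of F\"ollmer's drift, as in \cite{BDM,KL}, in an auxiliary time $t\in[0,1]$ which is unrelated to the time of the equation. Let $\mathcal N=\sum_i\delta_{(t_i,s_i,g_i)}$ be a Poisson process on $[0,1]\times E$ with intensity $dt\,dm$. Set $\eta_t=\sum_{t_i\le t}\delta_{(s_i,g_i)}$ and
$$h_t(\xi)=\ee h(\xi+\eta_1-\eta_t),\qquad\rho_t(s,g)=\frac{h_t(\eta_{t-}+\delta_{(s,g)})}{h_t(\eta_{t-})}.$$
The function $\rho$ is predictable, bounded above and away from zero, and equal to $1$ for $s>T$. The martingale $h_t(\eta_t)$ is the stochastic exponential of $\int(\rho-1)(d\mathcal N-dt\,dm)$, so
$$\log h(\eta_1)=\int\log\rho\,d\mathcal N-\int(\rho-1)\,dm\,dt .$$
From now on we work under the probability measure with density $h(\eta_1)$. Then $\eta=\eta_1$ has law $h\Pi$, and by Girsanov's theorem $\mathcal N$ has compensator $\rho_t\,dm\,dt$. Taking expectations in the last display gives (a).

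Put $s_i'=\tau_{t_i}(s_i,g_i)$. The map $\tau$ is predictable and sends $\rho_t(s,g)\,ds$ to $ds$. Hence $\sum_i\delta_{(t_i,s_i',g_i)}$ has the deterministic compensator $dt\,dm$, and so it is a Poisson process \cite[Theorem II.4.8]{JS}. Thus $\eta'$ has law $\Pi$.

In (b), the sum and the integral $I$ converge absolutely by \eqref{qbound}. Their difference $M$ is the compensated integral of a predictable function. By the isometry formula and Lemma \ref{hardy} below,
$$\ee\|M\|^2\le R^2\,\ee\int_0^1\!\!\int_E\omega(s,\tau_t(s,g))^2\rho_t\,dm\,dt\le3R^2\,\ee\int_0^1\!\!\int_E\ell(\rho_t)\,dm\,dt .\qedhere$$
\end{proof}

The last step used the following entropic form of Hardy's inequality.

\begin{lemma}\label{hardy}
Let $\rho$ be measurable on $(0,\infty)$, bounded above and away from zero, and let $\tau(s)=\int_0^s\rho$. Then
$$\int_0^\infty\omega(s,\tau(s))^2\rho(s)\,ds\le3\int_0^\infty\ell(\rho(s))\,ds .$$
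\end{lemma}

\begin{proof}
Put $x(s)=\frac12\log(\tau(s)/s)$ and $V(s)=(\sqrt{\tau(s)}-\sqrt s)^2$. Then $V'=\rho(1-e^{-x})+1-e^x$ almost everywhere, and so
$$\ell(\rho)\ge\rho x-e^x+1=V'+\rho\,(x-1+e^{-x}).$$
The function $x-1+e^{-x}$ is at least $x^2/2$ for $x\le0$, is at least $x^2/2-x^3/6\ge x^2/3$ on $[0,1]$, and increases for $x\ge1$. It is therefore at least $\frac13\min\{1,x^2\}$. Integrate over $(0,T)$, use $V(0)=0\le V(T)$, and let $T\to\infty$.
\end{proof}

\section{Talagrand-type inequalities for SPDE with L\'evy noise and non-Lipschitz reaction term}

\subsection{The equation and the main result}

Let $\OO\subset\rr^d$ be a bounded smooth domain, $\HH=L^2(\OO)$ and $A=\Delta$, with orthonormal eigenfunctions $(e_k)$. Fix $\theta>d/2$, and let $\VV$ be the domain of $(I-\Delta)^{\theta/2}$, with norm $\|x\|_\VV=\|(I-\Delta)^{\theta/2}x\|\ge\|x\|$. On an interval one may take $\VV=H_0^1$. We consider \eqref{SPDE} under the following conditions.
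\begin{itemize}
\item[(H3)] $f\in C^1(\rr)$ acts pointwise. For some $0\le C_1<\lambda_1$, $C_2>0$ and $p\ge1$,
$$f'(u)\le C_1,\qquad|f(u)|+|f'(u)|\le C_2(1+|u|)^p,\qquad u\in\rr .$$
\item[(H4)] For some $R,S>0$, we have $\|g\|_\VV\le R$ for $\vartheta$-almost every $g$, and
$$\sum_k\|\sigma e_k\|_\VV^2+\int\|g\|_\VV^2\,\vartheta(dg)\le S .$$
\end{itemize}
Put $K=\lambda_1-C_1$ and $\varepsilon=K/(8p^2)$. In this section, constants $C$ depend only on $(\OO,\theta,C_1,C_2,p,R,S)$, and a subscript $M$ or $J$ indicates a further dependence.

Choose $\gamma\in(0,1)$ with $\theta-2\gamma>d/2$. The Sobolev embedding, the spectral theorem and the maximum principle give, for $u>0$,
\begin{equation}\label{heat}
\|\Delta e^{u\Delta}x\|_\infty\le Cu^{\gamma-1}e^{-Ku/2}\|x\|_\VV,\qquad\|e^{u(\Delta+C_1)}x\|_\infty\le Ce^{-Ku}\|x\|_\infty .
\end{equation}
The paths of $L$ are c\`adl\`ag in $\VV$. By integration by parts and \eqref{heat}, $Z_t=\int_0^te^{(t-r)\Delta}dL_r$ is bounded on bounded time intervals. For bounded initial data, the solution is $X=Z+U$, where $U$ is the unique bounded mild solution of $\partial_tU=\Delta U+f(U+Z)$. Estimate \eqref{contr} remains true, and it extends the flow to $\HH$.

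\begin{theorem}\label{main2}
Under {\rm(H3)--(H4)}, equation \eqref{SPDE} has a unique invariant probability measure $\mu$ on $\HH$. There is $c>0$, depending only on $(\OO,\theta,C_1,C_2,p,R,S)$, such that $\mu$ satisfies $\TT(\alpha)$ with
$$\alpha(r)=c\,r\log(1+r).$$
In particular, $\mu$ satisfies the Poincar\'e inequality \eqref{P} and the concentration inequality \eqref{conc}.
\end{theorem}

\begin{remark}
For $f(u)=-u^3+C_1u$, (H3) is the global dissipativity condition $C_1<\lambda_1$; we do not treat larger $C_1$. The proof of Theorem \ref{main1} does not apply here, because moving a jump changes the solution at a speed involving $f'(X)$, which is unbounded. We shall move only jumps that are preceded by a moderate amount of noise. The noise that comes later does no harm, by \eqref{contr}.
\end{remark}

As before, we parametrize the past by age. Let $\check L_s=L_0-L_{(-s)-}$, $s\ge0$, and
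$$Y_a=\int_{(0,a]}e^{-\varepsilon s}\,d\check L_s .$$
This is a $\VV$-valued martingale with $\ee\|Y_\infty\|_\VV^2\le S/(2\varepsilon)$. Let $X^T(r)$ be the state just before time $-r$ of the solution started from $0$ just before time $-T$. It depends on the noise with ages in $(r,T]$.

\begin{proof}[Proof of Theorem \ref{main2}]
By \eqref{contr} and Lemma \ref{apriori} below, on the event $\{2\sup_a\|Y_a\|_\VV\le M\}$ we have
\begin{equation}\label{cauchy}
\|X^{T'}(0)-X^T(0)\|\le e^{-KT}\|X^{T'}(T)\|\le C_Me^{-KT/2},\qquad T'\ge T .
\end{equation}
By Doob's inequality, this event has probability at least $1-C/M^2$. Hence $X=\lim_TX^T(0)$ exists almost surely. Its law $\mu$ is invariant, and \eqref{contr} gives uniqueness.

Next we approximate the noise. Discard the jumps with $\|g\|_\VV\le1/n$ and the Brownian modes $\beta^k=\langle\beta,e_k\rangle$ with $k>n$. Replace each remaining $\beta^k_t$ by $j^{-1/2}(\pi^k_{jt}-jt)$, where the $\pi^k$ are independent standard Poisson processes and $j=j(n)$ is large. The resulting noise $L^n$ has no Gaussian part, has a finite L\'evy measure, and satisfies (H4) with the same $R$ and $S$.

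By Doob's inequality, Donsker's theorem and Skorokhod's representation theorem, we can choose $j(n)$ and couple $L^n$ with $L$ so that $L^n\to L$ in probability, locally uniformly in $\VV$. By \eqref{heat}, $X^T(0)$ is continuous for this convergence. Since \eqref{cauchy} is uniform in $n$, the invariant measures converge weakly to $\mu$.

As \eqref{dual} passes to weak limits, we may assume that $\sigma=0$ and that $\vartheta$ is finite. In that case the theorem follows from Propositions \ref{poincare} and \ref{upgrade} below, whose constants do not depend on the mass of $\vartheta$.
\end{proof}

\begin{lemma}\label{apriori}
If $\|Y_s-Y_r\|_\VV\le M$ for all $s,r\ge a$, then $\|X^T(r)\|_\infty\le C_Me^{p\varepsilon r}$ for $a\le r\le T$.
\end{lemma}

\begin{proof}
Integration by parts gives $\|\check L_s-\check L_r\|_\VV\le2Me^{\varepsilon s}$ for $s\ge r\ge a$. The stochastic convolution at age $r$ is
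$$Z(r)=e^{(T-r)\Delta}(\check L_T-\check L_r)-\int_r^T\Delta e^{(s-r)\Delta}(\check L_s-\check L_r)\,ds .$$
So $\|Z(r)\|_\infty\le CMe^{\varepsilon r}$ by \eqref{heat}. For $U=X^T-Z$, write $f(U+Z)=\zeta U+f(Z)$ with $\zeta\le C_1$. The comparison principle gives
$$|U(r)|\le\int_r^Te^{(s-r)(\Delta+C_1)}|f(Z(s))|\,ds .$$
We conclude by (H3), \eqref{heat} and $p\varepsilon<K$.
\end{proof}

\subsection{The Poincar\'e inequality}

For the rest of the paper, $\sigma=0$ and $\vartheta$ is finite. Then $X=X(\eta)$, and \eqref{add} holds. Write $D_{s,g}F(\eta)=F(\eta+\delta_{(s,g)})-F(\eta)$. We recall three facts about a Poisson process $\eta$ with $\sigma$-finite intensity $m$.

\begin{lemma}[\cite{LP,Wu00}]\label{facts}
{\rm(i)} For $F\in L^2$, $\Var F\le\ee\int|D_yF|^2m(dy)$.

{\rm(ii)} (Mecke's formula) For measurable $G\ge0$, $\ee\int G(\eta+\delta_y,y)\,m(dy)=\ee\int G(\eta,y)\,\eta(dy)$.

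{\rm(iii)} If $F\in L^2$, $|D_yF|\le R$ and $\int|D_yF|^2m(dy)\le V$, then
$$\pp(F>\ee F+r)\le\exp\Big(-\frac r{2R}\log\Big(1+\frac{Rr}V\Big)\Big),\qquad r>0 .$$
\end{lemma}

We measure the amount of noise between the ages $a\le b\le\infty$ by
$$B(a,b)=\sup\sum_j\big(\|Y_{r_{j+1}}-Y_{r_j}\|_\VV-1\big)_++\sum_{a<s_i\le b}e^{-\varepsilon s_i}\|g_i\|_\VV^2 ,$$
where the supremum runs over finite increasing sequences of real numbers $r_j\in[a,b]$. The first term is the truncated variation of $Y$ in the sense of \cite{Loc}. Put $B_a=B(a,\infty)$ and $R'=R(1+R)$. Note that $B_a$ depends only on the points of age greater than $a$.

\begin{lemma}\label{B}
{\rm(a)} $B(0,a)+B_a\le B_0\le B(0,a)+B_a+1$.

{\rm(b)} Almost surely, $a\mapsto B(0,a)$ is right-continuous, has jumps at most $R'$, and increases to $B_0$.

{\rm(c)} $|D_{s,g}B_a|\le(1+R)e^{-\varepsilon s}\|g\|_\VV\le R'$.

{\rm(d)} $\ee B_a\le\ee B_0\le2S/\varepsilon$.
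\end{lemma}

\begin{proof}
For (a), concatenate two partitions, or split one at $a$ and use $(x+y-1)_+\le(x-1)_++(y-1)_++1$.

Adding a path to $Y$ changes the truncated variation by at most the total variation of that path. This gives (c). Applied to the paths stopped at two nearby ages, it also gives (b), since $Y$ has locally finite variation and the $s_i$ are distinct.

For (d), let $T_0=0$ and $T_{j+1}=\inf\{a>T_j:\|Y_a-Y_{T_j}\|_\VV\ge1/2\}$. The path equal to $Y_{T_j}$ on $[T_j,T_{j+1})$ stays within $1/2$ of $Y$. Hence the truncated variation of $Y$ is at most
$$\sum_{j:\,T_{j+1}<\infty}\|Y_{T_{j+1}}-Y_{T_j}\|_\VV\le2\sum_j\|Y_{T_{j+1}}-Y_{T_j}\|_\VV^2 .$$
By orthogonality of martingale increments, the right side has mean at most $S/\varepsilon$. The second term of $B_0$ also has mean at most $S/\varepsilon$.
\end{proof}

Fix a test function $\phi$ as in \eqref{P}, and put $F=\phi(X)$ and $\Gamma=\|\nabla\phi(X)\|^2$. Let $\ee^a$ denote expectation over the points of age greater than $a$, the other points being frozen at an arbitrary finite configuration.

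\begin{lemma}\label{local}
For $M>0$, uniformly in $a\ge0$ and in the frozen configuration,
$$\ee^a\Big[1_{\{B_a\le M\}}\int_{s>a}|D_{s,g}F|^2dm\Big]\le C_M\,\ee^a\big[\Gamma\,1_{\{B_a\le M+R'\}}\big].$$
\end{lemma}

\begin{proof}
Suppose that $B_a(\eta)\le M$, and let $a<s<s'<T$. Let $X^T$ and $\bar X^T$ be the solutions driven by $\eta+\delta_{(s,g)}$ and $\eta+\delta_{(s',g)}$. For both configurations $B_a\le M+R'$, so the oscillation of $Y$ on $[a,\infty)$ is at most $M+R'+1$. By Lemma \ref{apriori},
$$f(\bar X^T)-f(X^T)=\zeta\,(\bar X^T-X^T),\qquad\zeta\le C_1,\qquad\|\zeta(r)\|_\infty\le C_Me^{Kr/8}\quad(r\ge a).$$
The two stochastic convolutions differ by $z(r)=1_{\{r<s'\}}e^{(s'-r)\Delta}g-1_{\{r<s\}}e^{(s-r)\Delta}g$. We have $\|z(r)\|\le\|g\|_\VV$ for $s\le r<s'$, and by \eqref{heat},
$$\|z(r)\|\le C\|g\|_\VV\int_s^{s'}(u-r)^{\gamma-1}e^{-K(u-r)/2}du,\qquad r<s .$$
The function $U=\bar X^T-X^T-z$ vanishes at age $s'$, and in forward time it solves $\partial_tU=\Delta U+\zeta U+\zeta z$. We estimate $U$ up to age $a$, and use \eqref{contr} from age $a$ to age $0$. This gives
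\begin{align*}
\|\bar X^T(0)-X^T(0)\|&\le e^{-Ka}\|z(a)\|+C_M\int_a^{s'}e^{-7Kr/8}\|z(r)\|\,dr\\
&\le C_M\|g\|_\VV\int_s^{s'}e^{-Ku/2}\big(1+(u-a)^{\gamma-1}\big)\,du ,
\end{align*}
where we used $\sup_u\int_0^ue^{-3Kr/8}(u-r)^{\gamma-1}dr<\infty$.

Let $T\to\infty$. It follows that $\varphi(s)=D_{s,g}F(\eta)$ is locally Lipschitz on $(a,\infty)$, and that almost everywhere
$$(s-a)^2\varphi'(s)^2\le C_Me^{-\varepsilon s}\|g\|_\VV^2\,\Gamma(\eta+\delta_{(s,g)}).$$
By \eqref{add}, $\varphi(s)\to0$ as $s\to\infty$. So Hardy's inequality $\int_a^\infty\varphi^2\le4\int_a^\infty(s-a)^2\varphi'^2$ applies, and the left side in the lemma is at most
$$C_M\,\ee^a\int_{s>a}e^{-\varepsilon s}\|g\|_\VV^2\,\big(\Gamma1_{\{B_a\le M+R'\}}\big)(\eta+\delta_{(s,g)})\,dm .$$
By Mecke's formula, this equals $C_M\ee^a\big[\Gamma1_{\{B_a\le M+R'\}}\sum_{s_i>a}e^{-\varepsilon s_i}\|g_i\|_\VV^2\big]$. The sum is at most $B_a$, which is at most $M+R'$ on this event.
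\end{proof}

\begin{proposition}\label{poincare}
Under {\rm(H3)--(H4)}, with $\sigma=0$ and $\vartheta$ finite, $C_P(\mu)\le C$.
\end{proposition}

\begin{proof}
We may assume that $\ee F=0$. Let $J\ge R'+1$, to be chosen later; the constants $C$ below do not depend on $J$.

\emph{Step 1: a fixed age.} Put $\chi=\min\{1,(4-B_a/J)_+\}$. Then
$$D_{s,g}(F\chi)=\chi(\eta+\delta_{(s,g)})\,D_{s,g}F+F\,D_{s,g}\chi .$$
By Lemma \ref{B}(c), both terms vanish when $B_a>5J$, and $\int|D_{s,g}\chi|^2dm\le C/J^2$. Lemmas \ref{facts}(i) and \ref{local} give
\begin{equation}\label{cut}
\Var^a(F\chi)\le C_J\,\ee^a[\Gamma;B_a\le6J]+\frac C{J^2}\,\ee^a[F^2;B_a\le6J].
\end{equation}
On the event $\{J\le B_a\le3J\}$ we have $\chi=1$, so $F^2\le2(F\chi-\ee^a[F\chi])^2+2\ee^a[F^2\chi^2]$. This event has probability at most $C/J$ by Lemma \ref{B}(d). Hence
\begin{equation}\label{shell}
\ee^a[F^2;J\le B_a\le3J]\le C_J\,\ee^a[\Gamma;B_a\le6J]+\frac CJ\,\ee^a[F^2;B_a\le6J].
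\end{equation}

\emph{Step 2: random ages.} For $n\ge0$, let $a_n=\inf\{a\ge0:B(0,a)\ge nJ\}$. These are stopping times for the filtration generated by the points in order of increasing age. By Lemma \ref{B}(a) and (b), on $\{a_n<\infty\}$,
$$nJ+B_{a_n}\le B_0\le(n+1)J+B_{a_n}.$$
Consequently,
\begin{align*}
\{(n+2)J<B_0\le(n+3)J\}&\subset\{a_n<\infty,\ J\le B_{a_n}\le3J\},\\
\{a_n<\infty,\ B_{a_n}\le6J\}&\subset\{nJ\le B_0\le(n+7)J\}.
\end{align*}
By the strong Markov property of $\eta$, \eqref{shell} can be applied at $a=a_n$. We take expectations and sum over $n$. Since $B_0<\infty$ almost surely, and each value of $B_0$ lies in at most eight of the intervals $[nJ,(n+7)J]$, we obtain
\begin{equation}\label{tail}
\ee[F^2;B_0>2J]\le C_J\,\ee\Gamma+\frac CJ\,\ee F^2 .
\end{equation}

\emph{Step 3: conclusion.} Take $a=0$ in the definition of $\chi$. By \eqref{cut} and \eqref{tail},
$$\ee F^2=\Var F\le2\Var(F\chi)+2\,\ee[F^2;B_0>3J]\le C_J\,\ee\Gamma+\frac CJ\,\ee F^2 .$$
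Choosing $J\ge2C$ proves the proposition.
\end{proof}

\subsection{From the Poincar\'e inequality to the transportation inequality}

Using a Poincar\'e inequality for small displacements and a separate estimate for large ones is a strategy found in \cite{CG}, and on the real line in \cite{Goz}. Here the large displacements are handled by a stopping time. For the small ones we use the following bound.

\begin{lemma}[\cite{Pey}]\label{peyre}
If $\nu=h\mu$ is a probability measure, then $W_2(\nu,\mu)^2\le4C_P(\mu)\Var_\mu(h)$.
\end{lemma}

On $\rr^n$ this follows from Peyre's inequality $W_2(\nu,\mu)\le2\sup\{\nu(\phi)-\mu(\phi):\mu(|\nabla\phi|^2)\le1\}$. It extends to $\HH$ by projection and lower semicontinuity, since orthogonal projections increase neither $C_P$ nor the variance of the density.

\begin{proposition}\label{upgrade}
Under {\rm(H3)--(H4)}, with $\sigma=0$ and $\vartheta$ finite, $\mu$ satisfies $\TT(c\alpha_0)$, where $\alpha_0(r)=r\log(1+r)$ and $c\ge1/C$.
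\end{proposition}

\begin{proof}
\emph{Step 1.} Put $c_1=1/(4R)$. We claim that there is a constant $C_0$ with the following property. If $\psi,v$ are bounded and measurable, $\mu(v)=0$, and $\psi(x)\le v(z)+c_1\alpha_0(\|x-z\|)$ for all $x,z$, then
\begin{equation}\label{variance}
\mu(e^\psi)\le1+C_0\,\mu(v^2).
\end{equation}

Let $\mathcal G_a$ be generated by the points of age at most $a$, and let $\eta'$ be an independent copy of $\eta$. Consider the bounded martingale
$$v_a=\ee[v(X)\,|\,\mathcal G_a]=\ee\big[v\big(X(\eta|_{(0,a]}+\eta'|_{(a,\infty)})\big)\,\big|\,\eta\big].$$
It starts at $0$ and converges to $v_\infty=v(X)$. Since $\vartheta$ is finite, it is right-continuous, and its left limits are given by the same formula with $(0,a)$ in place of $(0,a]$. Let $\tau=\inf\{a:v_a>1\}$.

On $\{\tau=\infty\}$ we have $\psi(X)\le v_\tau\le1$, and so $e^{\psi(X)}\le1+v_\tau+v_\tau^2$.

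On $\{\tau<\infty\}$, put
$$X'=X(\eta|_{(0,\tau)}+\eta'|_{(\tau,\infty)}),\qquad X''=X(\eta|_{(0,\tau]}+\eta'|_{(\tau,\infty)}),\qquad\xi=\|X-X''\| .$$
Then $\ee[v(X')|\eta]=v_{\tau-}\le1$, and $\|X-X'\|\le R+\xi$ by \eqref{add}. Hence $\psi(X)\le1+c_1\ee[\alpha_0(R+\xi)|\eta]$, and Jensen's inequality gives
$$\ee[e^{\psi(X)}|\mathcal G_\tau]\le e\,\ee[e^{c_1\alpha_0(R+\xi)}|\mathcal G_\tau].$$
Given $\mathcal G_\tau$, the variables $X$ and $X''$ are independent with the same law, and $\xi$ is a functional of the Poisson process formed by the points of $\eta$ and $\eta'$ older than $\tau$. By \eqref{add}, its differences are bounded by $R$, and the integral of their squares is at most $S/K$. Lemma \ref{facts}(i), applied to the coordinates of $X$, gives $\ee[\xi^2|\mathcal G_\tau]\le S/K$. Since $c_1<1/(2R)$, Lemma \ref{facts}(iii) shows that $\ee[e^{\psi(X)}|\mathcal G_\tau]\le C_0$ for some constant $C_0\ge1$.

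As $v_\tau\ge1$ on $\{\tau<\infty\}$, the two cases combine to give
$$\ee e^{\psi(X)}\le\ee[1+v_\tau+C_0v_\tau^2]\le1+C_0\,\mu(v^2).$$
This is \eqref{variance}.

\emph{Step 2.} Let $C_*>0$ be the bound on $C_P(\mu)$ from Proposition \ref{poincare}, and put
$$b=\frac1{2C_0},\qquad c_2=\frac b{8C_*},\qquad c=\frac14\min\{c_1,c_2\}.$$
Since $\alpha_0(2r)\le4\alpha_0(r)\le4r^2$, we have $c\alpha_0(r_1+r_2)\le c_1\alpha_0(r_1)+c_2r_2^2$.

Let $\phi,\psi$ be as in \eqref{dual} with $\alpha=c\alpha_0$, and define $u(z)=\inf_y\{\phi(y)+c_2\|z-y\|^2\}$. Then $\psi(x)\le u(z)+c_1\alpha_0(\|x-z\|)$ for all $x,z$. Adding the same constant to $\phi$, $\psi$ and $u$, we can arrange by continuity that $v=\max\{u,-b\}$ satisfies $\mu(v)=0$. Since $v\ge u$, \eqref{variance} applies.

The measure $\nu=(1+v/b)\mu$ is a probability measure carried by $\{u=v\}$. By the definition of $u$ and Lemma \ref{peyre},
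$$\frac{\mu(v^2)}b=\nu(u)\le\mu(\phi)+c_2W_2(\nu,\mu)^2\le\mu(\phi)+\frac{\mu(v^2)}{2b}.$$
Thus $C_0\mu(v^2)\le\mu(\phi)$, and \eqref{variance} yields $\mu(e^\psi)\le1+\mu(\phi)\le e^{\mu(\phi)}$. By Theorem \ref{known}, this is $\TT(c\alpha_0)$.
\end{proof}

\end{document}
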